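# Billing Periods and the Accuracy of Link-Based Equilibria under Nonlinear Road Pricing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the per-mile rate of a toll rises beyond a mileage allowance, the link-based user equilibrium problem is only a relaxation of the true one. This report asks how accurate the relaxation becomes when the allowance covers $N$ trips at once, as on a monthly bill. The usual Shapley–Folkman estimate of the gap is of order $1/N$. We determine the typical order for a fixed network with elastic demand and smooth, increasing, separable travel times. If the link lengths, allowance, free-flow times, and demand intercepts have a joint density, then the errors in the flow-demand pair and in the objective value have exact order $N^{-\nu^*}$ in probability. The exponent counts independent cycles in the tolled subnetwork used by an origin-destination pair whose average mileage equals the allowance. It is the smallest such count in the most favorable link-based solution. If some solution has no such pair, both errors vanish for large $N$.

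Cycles also help when each trip is billed separately. Consider an express lane with $\nu$ segments of independent uniform lengths, and suppose the share of paying users on every segment is bounded away from zero and one. With high probability, the gap per paying user is then exponentially small in $\nu$.

## EXECUTIVE SUMMARY

The findings concern tolls whose per-mile rate increases at a single threshold.

- Link-based models predict the traffic pattern that arises under long billing periods. Under per-trip billing they can be wrong, even when the path-generation problem has no duality gap.
- For typical data, the speed at which they become correct can be read from their own solutions. Each additional independent cycle in the deciding subnetwork gains one power of the number of trips per bill.

## CHAPTER 1: INTRODUCTION

A nonlinear tariff must specify the period over which purchases are added up. Increasing-block prices for water and electricity apply to consumption over a month, and so do the allowances in mobile telephone contracts. Under such tariffs, a customer can offset heavy use on one day with light use on another.

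Road tolls also have billing periods. Lawphongpanich and Yin (2012) cite a daily cap in Stockholm, monthly passes in London, and frequent-user rebates on the Dulles Greenway. In their network model, however, the toll is a function of the distance that a single trip covers inside a tolling area.

Such tolls make path costs nonadditive. Gabriel and Bernstein (1997) study the resulting user equilibrium (UE) problem in general, Maruyama and Sumalee (2007) treat area charges on trip chains, and Florian and Morosan (2014) treat capped distance tolls. For tolls with two linear pieces, Lawphongpanich and Yin (2012) derive link-based conditions from the Lagrangian dual of their path-generation problem. They assume that this problem has no duality gap and do not estimate the error when it has one.

The standard estimate for a sum of $N$ discrete choices comes from the Shapley–Folkman lemma (Starr, 1969; Aubin and Ekeland, 1976). It gives a gap of order $1/N$ per trip, and the refinements of Udell and Boyd (2016) and Bi and Tang (2020) improve the constant. Dey and Xu (2026) obtain smaller gaps under smoothness conditions that finite sets of paths lack. For random integer programs with $n$ variables, a fixed number of constraints, and costs independent of the constraints, Dyer and Frieze (1989) and Borst et al. (2023) bound the gap by $O(\log^2 n/n)$.

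This report shows that congestion can make the gap much smaller. Suppose the paying users of an origin-destination (OD) pair travel, on average, exactly the allowance. In the link-based solution, travel times then adjust until all their paths are equally good at a common shadow rate per mile. A user only has to combine these paths so that the total mileage is close to the allowance. With $\nu$ independent tolled cycles, $N$ trips offer about $N^\nu$ different totals. Theorem 5.5 proves, for data with a density, that this count gives the exact order of the error, in the flows as well as in the objective value. Theorem 6.1 gives an exponential bound for single trips on an express lane with random segment lengths and interior flow shares.

We are not aware of earlier work on how the billing period affects the accuracy of link-based conditions. The number theory that we use is known. The exponent in Lemma 4.3 is the classical one for inhomogeneous approximation (Cassels, 1957; see also Haynes and Marklof, 2017), and Chapter 6 relies on the subset-sum theorem of Lueker (1998). Convex hulls of random lattice points are studied by Bárány and Matoušek (2005). In the equilibrium problem, one good combination of trips is not enough. The combinations must together reproduce the link flows, which themselves depend on the lengths. Moreover, the usual passage from objective values to flows loses a square root, and we have to avoid that loss.

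Chapters 2 and 3 set up the tariffs and the two equilibrium problems. Chapter 4 decomposes link flows into travel plans, and Chapter 5 proves the main result. Chapter 6 treats the express lane, Chapter 7 gives examples, and Chapter 8 concludes.

## CHAPTER 2: PRICING FUNCTIONS AND BILLING PERIODS

The set of links $\Omega$ is divided into the tolling area $\Omega^1$ and its complement $\Omega^2$. Let $l_a>0$ be the length of $a\in\Omega^1$, and put $l_a=0$ on $\Omega^2$. The tolling function has $T(0)=0$ and $T(\ell)=g(\ell)$ for $\ell>0$, where

$$g(\ell)=\beta+\mu\ell+\kappa\max\{\ell-b,0\},\qquad \beta,\mu\ge0,\quad \kappa,b>0.$$

We call $b$ the *allowance*. This is the function $T^{max}$ of Lawphongpanich and Yin (2012) with its kink at $b$. It includes three-part tariffs and surcharges on heavy use. Note that $T\le g$ on $[0,\infty)$.

Each user makes one trip on each of $N$ days. A *plan* for OD pair $k\in K$ is a list of $N$ simple paths for that pair, and we identify it with the average $p$ of their link incidence vectors. The bill is $N\,T(l\cdot p)$, so the surcharge $\kappa$ applies to miles in excess of $Nb$. Per-trip billing is the case $N=1$.

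We do not consider concave tolling functions, because for them the billing period is irrelevant. By concavity, a plan costs at least the average of what its paths cost separately, so nobody gains by varying their route.

## CHAPTER 3: PLAN-BASED AND LINK-BASED USER EQUILIBRIUM

This chapter states the two problems to be compared and defines the exponent $\nu^*$.

Travel times and inverse demands have the form

$$s_a(v_a)=t_a+\phi_a(v_a),\qquad D_k^{-1}(d_k)=m_k-\phi_k(d_k),$$

with $t_a,m_k>0$. Each $\phi_a$ and $\phi_k$ is continuously differentiable on $[0,\infty)$, vanishes at zero, has a positive derivative on $(0,\infty)$, and is unbounded. The usual fourth-power travel times and linear demands qualify. We call $(l,b,t,m)$ the *data*, where only the tolled coordinates of $l$ are counted. Write $u=(v,d)$ and

$$F(u)=\big(s(v),-D^{-1}(d)\big)=(t,-m)+\phi(u).$$

Then $F=\nabla\Phi$ for a strictly convex function $\Phi$ that is coercive on the nonnegative orthant.

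Let $f_p\ge0$ users follow plan $p$. Spreading them evenly over the cyclic shifts of their list gives the link flows $v=\sum_p f_p\,p$ on every day. The demand $d_k$ is the sum of $f_p$ over the plans of pair $k$. The plan flow $f$ is in UE if every plan $p$ of every pair $k$ satisfies

$$s(v)\cdot p+T(l\cdot p)\ge D_k^{-1}(d_k),\quad\text{with equality if } f_p>0. \tag{3.1}$$

These are the optimality conditions for minimizing $\Phi(u)+\sum_p f_pT(l\cdot p)$. Denote the minimum by $Z_N$ and the unique equilibrium flow-demand pair by $u^N$.

Let $A$ be the node-arc incidence matrix, and let $E_k$ have entry $1$ at the origin of $k$, entry $-1$ at its destination, and zeros elsewhere. The link-based problem has, for each $k$, a *paying block* $(x^k,\sigma_k,w_k)$ and a *toll-free block* $(y^k,\eta_k)$. With $\xi$ denoting all these variables, it reads

$$
\begin{aligned}
LB:\quad \min\quad & \Phi(u(\xi))+\tau(\xi)\\
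\text{s.t.}\quad & Ax^k=\sigma_kE_k,\qquad w_k\ge l\cdot x^k-b\sigma_k, &&\forall k\in K\\
& Ay^k=\eta_kE_k,\qquad y^k_a=0\ \ \forall a\in\Omega^1, &&\forall k\in K\\
& \xi\ge0 .
\end{aligned}
$$

Here $u(\xi)$ has components $v=\sum_k(x^k+y^k)$ and $d_k=\sigma_k+\eta_k$, and the revenue is

$$\tau(\xi)=\sum_k\big(\beta\sigma_k+\mu\, l\cdot x^k+\kappa w_k\big).$$

The Karush-Kuhn-Tucker conditions of $LB$ include the link-based conditions (5.1)–(5.8) of Lawphongpanich and Yin (2012). Let $X$ be the feasible set, a polyhedral cone. Let $Z^*$ be the minimum and $u^*$ the unique optimal flow-demand pair.

Each plan $p$ of pair $k$ defines a point $\xi_p\in X$ with one nonzero block. This is the paying block $(p,1,\max\{l\cdot p-b,0\})$ if $l\cdot p>0$, and the toll-free block $(p,1)$ otherwise. The point $\xi(f)=\sum_pf_p\xi_p$ has the same flow-demand pair and revenue as $f$. Hence $Z^*\le Z_N$.

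In a solution of $LB$, we have $w_k=\max\{l\cdot x^k-b\sigma_k,0\}$, and the supports of $x^k$ and $y^k$ contain no directed cycle. Otherwise the objective could be reduced. Denote the support of $x^k$ by $H_k$, and call $k$ *pinned* if

$$\sigma_k>0\quad\text{and}\quad l\cdot x^k=b\sigma_k .$$

A *route network* is the support of an acyclic unit flow for some OD pair. Its *tolled cycle rank* $\nu(H)$ is the cyclomatic number (links minus nodes plus one) of the undirected multigraph obtained by contracting its untolled links. Define

$$\nu^*=\max_{\xi\text{ solves }LB}\ \ \min_{k\text{ pinned in }\xi}\ \nu(H_k), \tag{3.2}$$

where an empty minimum is $\infty$. The maximum is needed because the flows of individual OD pairs may not be unique. As an illustration, a single pinned pair that uses every street of a fully tolled grid of $3\times3$ blocks has $\nu^*=9$.

## CHAPTER 4: DECOMPOSING LINK FLOWS INTO PLANS

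This chapter expresses a unit flow as an average of plans with nearly equal mileage. Section 4.1 reduces the task to an approximation problem in integers, and Section 4.2 solves that problem for random lengths.

### 4.1. From One Plan to a Decomposition

**Lemma 4.1:** Let $S$ be a finite set and $B=-B$ a nonempty compact set in a Euclidean space. If $\operatorname{conv}S$ meets $q+h+B$ for every $h\in B$, then $q\in\operatorname{conv}S$.

**Proof:** Otherwise, some vector $a$ satisfies $a\cdot p<a\cdot q$ for all $p\in\operatorname{conv}S$. Let $h$ maximize $a\cdot h$ over $B$. By symmetry, $a\cdot(h+h')\ge0$ for all $h'\in B$. Thus $q+h+B$ misses $\operatorname{conv}S$, a contradiction. □

Fix a route network $H$ for pair $k$ and write $\nu=\nu(H)$. Ignoring directions, extend a maximal forest of its untolled links to a spanning tree. Let $\chi_1,\dots,\chi_M$ be the signed incidence vectors of the fundamental cycles. Exactly $\nu$ non-tree links are tolled, and we list their cycles first. The remaining cycles contain no tolled link. Put $\omega_i=l\cdot\chi_i$ for $i\le\nu$. Each of these cycles has its own tolled non-tree link, so the linear map $l\mapsto\omega$ has rank $\nu$.

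If $p^0$ is a path in $H$, then every solution of $Ax=NE_k$ supported on $H$ can be written uniquely as

$$x=Np^0+\sum_{i\le M}z_i\chi_i,\qquad\text{and then}\qquad l\cdot x=N\,l\cdot p^0+\sum_{i\le\nu}\omega_iz_i. \tag{4.1}$$

For $R\ge1$, define

$$\gamma_H(R)=\sup_{z\in\mathbb R^\nu}\ \min\big\{|\omega\cdot(n-z)|:\ n\in\mathbb Z^\nu,\ \|n-z\|_\infty\le R\big\}.$$

This function is bounded and nonincreasing. It is zero when $\nu=0$.

**Lemma 4.2:** Let $q$ be a unit flow with support $H$, and suppose that $1\le R\le N\min_{a\in H}q_a/(2|\Omega|)$. Then $q$ is a convex combination of plans $p$ with $|l\cdot p-l\cdot q|\le2\gamma_H(R)/N$.

**Proof:** Let

$$B=\Big\{\frac1N\sum_{i\le M}z_i\chi_i:\ \|z\|_\infty\le R,\ \Big|\sum_{i\le\nu}\omega_iz_i\Big|\le\gamma_H(R)\Big\}.$$

Given $h\in B$, write $N(q+h)$ in the form (4.1). Round its first $\nu$ coordinates as in the definition of $\gamma_H(R)$, and round the others to nearest integers. This produces $p\in q+h+B\subseteq q+2B$ with $Np$ integral.

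For $a\in H$ we have $|p_a-q_a|\le2RM/N\le q_a$, so $p\ge0$. A nonnegative integral flow of value $N$ on an acyclic graph is a sum of $N$ paths. Thus $p$ is a plan. Now apply Lemma 4.1 to the set of plans in $q+2B$. □

### 4.2. Random Lengths

**Lemma 4.3:** Let $\nu\ge1$ and let $\omega$ be uniform on $[-\Lambda,\Lambda]^\nu$. For every integer $J\ge1$ and every $\epsilon>0$,

$$\Pr\big[\gamma_H(\nu J)>\Lambda\epsilon\big]\le\frac1{\epsilon J^{\nu-1}}.$$

**Proof:** Condition on the coordinate of largest modulus, say $\omega_\nu$, and on its value. The ratios $\alpha_i=\omega_i/\omega_\nu$, $i<\nu$, are then independent and uniform on $[-1,1]$. Let $Q=\{0,\dots,J-1\}^{\nu-1}$. Call $\alpha$ *good* if, modulo one, the numbers $\alpha\cdot(n-n')$ with $n,n'\in Q$ come within $\epsilon$ of every real number.

Suppose $\alpha$ is good and $z\in\mathbb R^\nu$. We can choose $(n_i-\lfloor z_i\rfloor)_{i<\nu}\in Q-Q$ and an integer $n_\nu$ so that

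$$\Big|\sum_{i<\nu}\alpha_i(n_i-z_i)+n_\nu-z_\nu\Big|\le\min\{\epsilon,\tfrac12\}.$$

Then $|n_i-z_i|\le J$ for $i<\nu$, and consequently $|n_\nu-z_\nu|\le\nu J$. Multiplying by $|\omega_\nu|$ gives $\gamma_H(\nu J)\le\Lambda\epsilon$.

Every $\alpha$ is good if $\epsilon\ge1/2$. For smaller $\epsilon$, let $\psi(y)=\max\{0,1-\operatorname{dist}(y,\mathbb Z)/\epsilon\}$. Its Fourier coefficients are $\hat\psi_0=\epsilon$ and $\hat\psi_j=\sin^2(\pi j\epsilon)/(\pi^2j^2\epsilon)\ge0$, and they sum to one. Put

$$S_j=\sum_{n\in Q}e^{2\pi \mathrm i j\,\alpha\cdot n},\qquad W=\sum_{j\ne0}\hat\psi_j|S_j|^2.$$

For every real $y$,

$$\sum_{n,n'\in Q}\psi\big(\alpha\cdot(n-n')-y\big)=\sum_j\hat\psi_j|S_j|^2e^{-2\pi \mathrm i jy}\ge\epsilon|Q|^2-W.$$

Hence $\alpha$ is good whenever $W<\epsilon|Q|^2$. By orthogonality, $\mathbb E|S_j|^2=|Q|$ for $j\neq0$, so $\mathbb EW\le|Q|$. Markov's inequality completes the proof. □

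For lower bounds, define

$$\delta_H(N)=\min\{|l\cdot p-b|:\ p\text{ is a plan supported on }H\}.$$

By (4.1), the mileage of a plan is determined by how often it uses each of the $\nu$ tolled non-tree links. It therefore takes at most $(N+1)^\nu$ values, and for fixed $l$,

$$\operatorname{meas}\{b:\ \delta_H(N)<\epsilon N^{-\nu}\}\le2^{\nu+1}\epsilon. \tag{4.2}$$

## CHAPTER 5: ACCURACY OF THE LINK-BASED PROBLEM

Section 5.1 collects facts about the optimal face of $LB$. Section 5.2 bounds the errors in terms of $\gamma_H$ and $\delta_H$, and Section 5.3 derives their exact order. In the first two sections, $C$ denotes a positive constant that may depend on the instance and change between lines, but does not depend on $N$.

### 5.1. Reduced Costs and Nondegeneracy

Define the linear function $G(\xi)=F(u^*)\cdot u(\xi)+\tau(\xi)$. Since $X$ is a cone, the optimality conditions say that $G\ge0$ on $X$. The solutions of $LB$ are exactly the points of the face

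$$X_0=\{\xi\in X: G(\xi)=0\}$$

that satisfy $u(\xi)=u^*$.

Every point of $X_0$ has acyclic supports and minimal $w_k$, since otherwise $G$ could be made negative. We use the terms $H_k$ and "pinned" for all such points. Both are determined by which inequalities are tight in the paying block of $k$. In particular, $k$ is pinned exactly when $\sigma_k>0$ and both lower bounds on $w_k$ are tight. Also, $X$ is a product of cones, one per block, so setting some blocks of a point of $X_0$ to zero leaves it in $X_0$.

Let $\xi^N$ be the image in $X$ of an equilibrium plan flow. From $Z^*=\Phi(u^*)-F(u^*)\cdot u^*$ we obtain

$$Z_N-Z^*=G(\xi^N)+\big[\Phi(u^N)-\Phi(u^*)-F(u^*)\cdot(u^N-u^*)\big], \tag{5.1}$$

and both terms on the right are nonnegative. With $\Gamma=F(u^N)-F(u^*)$, summing (3.1) gives, for every plan flow $f$,

$$G(\xi(f))+\Gamma\cdot u(\xi(f))\ge0,\qquad G(\xi^N)+\Gamma\cdot u^N=0. \tag{5.2}$$

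The first lemma is a special case of the error bound of Hoffman (1952).

**Lemma 5.1:** If a linear map $P$ vanishes on $X_0$, then $\|P\xi\|\le C\,G(\xi)$ for all $\xi\in X$.

**Proof:** The cone $X$ has finitely many generators. Those with $G=0$ are annihilated by $P$. Choose $C$ to work for the others and use the triangle inequality. □

Call the data *nondegenerate* if, for every solution of $LB$, the smallest face $Y$ of $X$ containing it satisfies $\operatorname{span}u(Y)=\operatorname{span}u(X_0)$. This is a form of strict complementarity. Properties of this kind are known to be generic (see, e.g., Drusvyatskiy and Lewis, 2011), and we prove the version needed here.

**Lemma 5.2:** For every $(l,b)$, the data are nondegenerate for almost every $(t,m)$.

**Proof:** The cone $X$ and the maps $u$ and $\tau$ do not depend on $(t,m)$. Let $n=|\Omega|+|K|$, and fix faces $Y\subseteq Y'$ with $\dim u(Y)<\dim u(Y')$. The set

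$$\mathcal A=\{a\in\mathbb R^n:\ a\cdot u(\xi)+\tau(\xi)=0\ \ \forall\xi\in Y'\}$$

is empty or affine of dimension $n-\dim u(Y')$. If $X_0=Y'$ and $Y$ contains a solution, then $F(u^*)\in\mathcal A$ and $u^*\in u(Y)$. So $(t,m)=F(u^*)-\phi(u^*)$ lies in the image of $\mathcal A\times u(Y)$ under a locally Lipschitz map. That product has dimension less than $n$, so its image has measure zero. There are only finitely many pairs of faces. □

### 5.2. Error Bounds: Fixed Data

The next lemma approximates a whole neighborhood of a solution by plan flows. Having the neighborhood is what later avoids the loss of a square root.

**Lemma 5.3:** Let $\xi^*$ solve $LB$ and let $Y$ be the smallest face of $X$ containing it. There are a neighborhood $U$ of $\xi^*$ in $\operatorname{span}Y$ and an integer $j$ with the following property. For all large $N$, every $\xi\in U$ has a plan flow $f$ such that

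$$u(\xi(f))=u(\xi),\qquad G(\xi(f))\le C\epsilon_N,\qquad\text{where }\ \epsilon_N=\frac1N\max_{k\text{ pinned in }\xi^*}\gamma_{H_k}(N/j).$$

Here $\epsilon_N=0$ if no pair is pinned.

**Proof:** The point $\xi^*$ lies in the relative interior of $Y\subseteq X_0$. Take $U$ to be a compact neighborhood inside this relative interior. All its points have the same supports and pinned pairs.

Decompose each $y^k$ into paths, and let each user of these paths repeat one of them $N$ times. If $\sigma_k=0$, then $x^k=0$ by acyclicity. If $\sigma_k>0$, the positive entries of $q^k=x^k/\sigma_k$ are bounded below on $U$. For a suitable $j$, Lemma 4.2 therefore applies to $q^k$ with $R=N/j$. Assign the $\sigma_k$ users to the resulting plans.

If $k$ is not pinned, then $l\cdot q^k$ stays away from $b$ on $U$. For large $N$, all these plans lie on one linear piece of $g$, and the average of $g(l\cdot p)$ equals $g(l\cdot q^k)$. If $k$ is pinned, the average exceeds $g(l\cdot q^k)$ by at most $2\kappa\epsilon_N$. Since $T\le g$, we get $\tau(\xi(f))\le\tau(\xi)+C\epsilon_N$. Finally, $u(\xi(f))=u(\xi)$ and $G(\xi)=0$. □

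**Theorem 5.4:** Let $e_N$ denote either $\|u^N-u^*\|$ or $Z_N-Z^*$.

(a) For all data, $e_N\to0$. If $\nu^*=\infty$, then $e_N=0$ for all large $N$.

(b) If the data are nondegenerate and $\nu^*<\infty$, there is an integer $j$ such that, for all $N\ge j$,

$$\frac1j\min\Big\{\frac1N,\ \min_{\nu(H)\le\nu^*}\delta_H(N)\Big\}\ \le\ e_N\ \le\ \frac jN\max_{\nu(H)\ge\nu^*}\gamma_H(N/j), \tag{5.3}$$

where $H$ ranges over route networks.

**Proof:** Apply Lemma 5.3 to a solution $\xi^*$ that attains the maximum in (3.2). Taking $\xi=\xi^*$ gives

$$Z_N-Z^*\le C\epsilon_N=O(1/N). \tag{5.4}$$

Part (a) follows from (5.1) and the strict convexity of $\Phi$. Every pair pinned in $\xi^*$ has $\nu(H_k)\ge\nu^*$, so (5.4) also gives the upper bound in (b) for $Z_N-Z^*$.

*Upper bound for the flows.* Let $L=\operatorname{span}u(X_0)$, and write $u^N-u^*=h+h'$ with $h\in L$ and $h'\perp L$. Because $u^*\in L$, the vector $h'$ is the projection of $u(\xi^N)$ on $L^\perp$. Lemma 5.1, (5.1), and (5.4) give

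$$\|h'\|\le C\,G(\xi^N)\le C\epsilon_N.$$

It remains to bound $h$, and we may assume $h\ne0$. By nondegeneracy, $u(U)$ contains a closed ball in $L$ with center $u^*$ and some fixed radius $r>0$. Use Lemma 5.3 to realize $u'=u^*-rh/\|h\|$ by a plan flow $f$. Subtracting the two relations in (5.2) yields

$$\Gamma\cdot(u^N-u^*)+r\,\frac{\Gamma\cdot h}{\|h\|}=\Gamma\cdot(u^N-u')\le G(\xi(f))-G(\xi^N)\le C\epsilon_N.$$

The first term is nonnegative because $F$ is monotone. Thus $\Gamma\cdot h\le C\epsilon_N\|h\|$.

Both points $u^*\pm rh/\|h\|$ are nonnegative, so $h_i=0$ whenever $u_i^*=0$. In every other coordinate, part (a) and the mean value theorem give $\Gamma_i=a_i(h_i+h_i')$ with $1/C\le a_i\le C$ for large $N$. Therefore

$$\Gamma\cdot h\ge\|h\|^2/C-C\|h'\|\,\|h\|.$$

Combining these inequalities gives $\|h\|\le C\epsilon_N$, as required.

*Lower bounds.* Let $\zeta$ be a relative interior point of $X_0$. Call $k$ *critical* if it is pinned in $\zeta$ and its support $H_k^0$ in $\zeta$ has $\nu(H_k^0)\le\nu^*$. We claim that every solution $\xi$ has $\sigma_k>0$ for some critical $k$.

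Let $Y$ be the smallest face containing $\xi$, and let $I$ be the set of pairs with $\sigma_k>0$ in $\xi$. Form $\zeta_I\in X_0$ by keeping only the paying blocks of $\zeta$ indexed by $I$. By nondegeneracy, some $\zeta'\in\operatorname{span}Y$ has $u(\zeta')=u(\zeta_I)$. For small $\lambda>0$ we have $\xi-\lambda\zeta'\in Y$, so

$$\xi'=(\xi-\lambda\zeta')+\lambda\zeta_I$$

is again a solution. It has no paying users outside $I$. For $k\in I$, its paying block has the same tight inequalities as that of $\zeta$, because an inequality tight at $\zeta$ is tight throughout $X_0$. By (3.2), $\xi'$ has a pinned pair of tolled cycle rank at most $\nu^*$. This pair belongs to $I$ and is critical, which proves the claim.

The sequence $\xi^N$ is bounded, and its limit points solve $LB$ by (5.4). For large $N$, the claim thus implies that the critical pairs have at least $1/C$ paying users in total.

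Let $k$ be critical. The linear functions $l\cdot x^k-b\sigma_k$ and $x_a^k$, $a\notin H_k^0$, vanish on $X_0$. A paying plan $p$ of pair $k$ either has $p_a\ge1/N$ for some $a\notin H_k^0$, or satisfies $|l\cdot p-b|\ge\delta_{H_k^0}(N)$. Lemma 5.1 turns either alternative into a lower bound on $G(\xi_p)$. Summing over users gives

$$G(\xi^N)\ge\frac1C\min\Big\{\frac1N,\ \min_{\nu(H)\le\nu^*}\delta_H(N)\Big\}.$$

By (5.1), $G(\xi^N)\le Z_N-Z^*$. By (5.2), $G(\xi^N)=-\Gamma\cdot u^N\le C\|u^N-u^*\|$. This proves both lower bounds. Increasing $j$ only weakens (5.3), so one value of $j$ serves throughout. □

### 5.3. Error Bounds: Random Data

**Theorem 5.5:** Fix the network, the fees $\beta,\mu,\kappa$, and the functions $\phi$. Suppose the data $(l,b,t,m)$ have a joint density, and let $e_N$ denote either $\|u^N-u^*\|$ or $Z_N-Z^*$.

(a) Almost surely, either $\nu^*=\infty$ and $e_N=0$ for all large $N$, or $1\le\nu^*<\infty$ and $e_N=O(N^{-\nu^*}\log^2N)$.

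(b) For every $\varepsilon>0$ there is a constant $C$ such that, for all large $N$,

$$\Pr\Big[\nu^*<\infty\ \text{ and }\ N^{\nu^*}e_N\notin[1/C,\,C]\Big]\le\varepsilon .$$

**Proof:** The events involved are measurable. Indeed, $u^*$, $u^N$, and the optimal values are continuous in the data, while $\nu^*$ and nondegeneracy are given by semialgebraic conditions on $(l,b,u^*,F(u^*))$.

Almost surely, the data are nondegenerate and $b$ is not the mileage of any path. The latter implies $\nu^*\ge1$, since all unit flows on a route network of rank zero have the same mileage. Let $\mathcal E_j$ be the event that $1\le\nu^*<\infty$ and (5.3) holds for all $N\ge j$. By Theorem 5.4, these events increase to $\{\nu^*<\infty\}$, up to a null set.

There are finitely many route networks. For each one with $\nu=\nu(H)\ge1$, the vector $\omega$ has a density. Apply Lemma 4.3 with $J=2^i$ and $\epsilon=i^2J^{1-\nu}$, for every integer $\Lambda$. The Borel–Cantelli lemma and the monotonicity of $\gamma_H$ show that, almost surely, $\gamma_H(R)=O(R^{1-\nu}\log^2R)$. Together with Theorem 5.4, this proves (a).

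For (b), choose $j$ so that $\Pr[\{\nu^*<\infty\}\setminus\mathcal E_j]\le\varepsilon/2$. On $\mathcal E_j$ and for $N\ge j$,

$$\frac1j\min\Big\{1,\ \min_HN^{\nu(H)}\delta_H(N)\Big\}\le N^{\nu^*}e_N\le j\max_{\nu(H)\ge1}N^{\nu(H)-1}\gamma_H(N/j).$$

Restrict $(l,b)$ to a bounded box of probability at least $1-\varepsilon/4$. Consider the part of this box where the left side is below $1/C$ or the right side is above $C$. By (4.2), and by Lemma 4.3 with $J=\lfloor N/(j\nu(H))\rfloor$, its volume tends to zero as $C\to\infty$, uniformly over large $N$. Since $(l,b)$ has a density, its probability is at most $\varepsilon/4$ for large $C$. □

## CHAPTER 6: PER-TRIP BILLING ON A LONG EXPRESS LANE

This chapter lets the number of cycles grow instead of $N$. Consider one OD pair joined by $\nu$ segments in series. Segment $i$ consists of a tolled express link of length $l_i$ and a parallel free link. Unit flows correspond to vectors $q\in[0,1]^\nu$ of express shares, and paths correspond to binary vectors.

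We use the theorem of Lueker (1998), in the form given by da Cunha et al. (2022). There is an absolute constant $C_0$ such that the following holds for $0<\epsilon<1/3$ and $n\ge C_0\log(1/\epsilon)$. With probability at least $1-\epsilon$, the subset sums of $n$ independent uniform variables on $[-1,1]$ come within $\epsilon$ of every point of $[-\frac12,\frac12]$.

**Theorem 6.1:** Let the lengths $l_i$ be independent and uniform on $(0,1)$, and let $0<\theta<1/2$. There is $c=c(\theta)>0$ such that, for all large $\nu$, the following statements hold with probability at least $1-e^{-c\nu}$.

(a) Every $q\in[\theta,1-\theta]^\nu$ is a convex combination of paths $z$ with $|l\cdot z-l\cdot q|\le e^{-c\nu}$.

(b) Take any tariff, travel times, and demand as in Chapters 2 and 3, possibly depending on $l$. Suppose $LB$ has a solution whose $\sigma>0$ paying users have express shares in $[\theta,1-\theta]^\nu$. Then, for every $N\ge1$,

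$$Z_N-Z^*\le\kappa\sigma e^{-c\nu}.$$

If all the derivatives $\phi'$ are at least $\rho>0$, then also $\|u^N-u^*\|^2\le2\kappa\sigma e^{-c\nu}/\rho$.

**Proof:** Divide the segments into $J=\lceil2/\theta\rceil$ groups of nearly equal size. Let $\epsilon=e^{-c'\nu}$, where $c'>0$ is sufficiently small in terms of $\theta$. Call a group of total length $L$ *good* if the subset sums of its lengths come within $\epsilon$ of every point of

$$[\theta L/2-1,\ (1-\theta/2)L+1].$$

Consider a group of $n$ segments and set aside $n_0=\lfloor\theta n/16\rfloor$ of them. Giving their lengths independent random signs makes them uniform on $[-1,1]$ and only translates their set of subset sums. By Lueker's theorem, with probability at least $1-\epsilon$, the unsigned sums come within $\epsilon$ of every point of a unit interval centered in $[0,n_0]$.

The partial sums of the other lengths rise from zero to at least $L-n_0$ in steps of at most one. Hence the subset sums of the whole group come within $\epsilon$ of every point of $[n_0,L-n_0]$. By Hoeffding's inequality, $L\ge n/4$ except with probability $e^{-n/8}$. In that case $\theta L/2-1\ge n_0$, provided $\theta n\ge16$. So all groups are good, except with probability exponentially small in $\nu$.

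Assume they are good, and let

$$B=\{h:\|h\|_\infty\le\theta/2,\ |l\cdot h|\le\epsilon\},\qquad S=\{z\in\{0,1\}^\nu:|l\cdot(z-q)|\le2\epsilon\}.$$

Given $q'\in q+B$, construct a random path $z$ as follows. First choose a group $I$ uniformly at random. Next, round the coordinates of $q'$ outside $I$ to zero or one, preserving their expectations and changing their total mileage by at most one. This is possible because they form a convex combination of the vertices of a hyperplane section of the cube, and each such vertex has at most one fractional coordinate. Finally, use the goodness of $I$ to choose the remaining coordinates so that $|l\cdot(z-q')|\le\epsilon$.

We always have $z\in S$. Each coordinate belongs to $I$ with probability $1/J\le\theta/2$, so $\mathbb Ez\in q'+B$. Lemma 4.1 gives $q\in\operatorname{conv}S$, which proves (a) for a suitable $c<c'$.

For (b), assign the paying users to the paths from (a), decompose the toll-free flow into paths, and let everyone repeat their path $N$ times. This reproduces $u^*$ and raises the revenue by at most $\kappa\sigma e^{-c\nu}$. The bound on the flows follows from (5.1). □

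The exponential form of (a) cannot be improved. There are only $2^\nu$ paths, whereas $l\cdot q$ ranges over an interval of length $(1-2\theta)\sum_il_i$.

## CHAPTER 7: EXAMPLES

Let $\nu\ge1$, and join one OD pair by parallel tolled links $a=1,\dots,\nu+1$. Set $l_a=a$, $b=(\nu+2)/2$, and

$$T(\ell)=2\max\{\ell-b,0\},\qquad s_a(v_a)=\nu+2-a+v_a,\qquad D^{-1}(d)=2\nu+4-b-d.$$

With one unit of flow on every link, the reduced cost is $G=2w-(l\cdot x-b\sigma)$. It is nonnegative on $X$ and vanishes exactly when $w=0$ and $l\cdot x=b\sigma$. So this flow solves $LB$, the data are nondegenerate, and $\nu^*=\nu$.

After a small change in the data, all links remain in use, and their travel times still fall by about one unit per mile. The pair must remain pinned, since otherwise optimality would require that rate to be zero or two. Thus every positive integer occurs as $\nu^*$ on an open set of data.

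The unperturbed example shows that Theorem 5.5 needs an assumption such as a density. If $\nu$ and $N$ are odd, then $\delta_H(N)\ge1/(2N)$ for every $H$. By Theorem 5.4, both errors have exact order $1/N$ along odd $N$, however large $\nu$ is.

Now take $\nu=2$. The link-based solution $v=(1,1,1)$ has travel times $(4,3,2)$ and $D^{-1}(d)=3$. It satisfies conditions (5.1)–(5.9) of Lawphongpanich and Yin (2012) with both multipliers equal to $1/2$. Their path-generation problem has no duality gap, because link 2 attains the dual value 3. Yet the true costs of the three links are $(4,3,4)$, and the per-trip equilibrium is $v=(\frac12,\frac32,\frac12)$.

A zero duality gap therefore does not by itself make those conditions sufficient, contrary to one direction of their Theorem 5.2. The example needs a kink and has no bearing on two-part pricing. With $N=2$, the plans $\{1,3\}$ and $\{2,2\}$ both cost 3 per trip and together reproduce $v=(1,1,1)$, so the link-based solution becomes exact.

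## CHAPTER 8: CONCLUSIONS

For a toll whose per-mile rate rises at an allowance, the link-based problem describes the limit of long billing periods. When the data have a density, its error is either eventually zero or of exact order $N^{-\nu^*}$ in probability. The exponent is a cycle rank determined by the link-based solutions. Thus congestion, by spreading each OD pair over more routes, can make the link-based model more accurate. On a long express lane with random segment lengths and interior shares, the same effect appears without any pooling of trips.

These results are asymptotic. The constants in Chapter 5 depend on the instance, in particular on the smallest share that a used link carries. We also assume that each user makes a known number of trips between one origin and one destination. The rate for users whose trips are uncertain remains open.

## REFERENCES

Aubin, J.-P., Ekeland, I. (1976) "Estimates of the duality gap in nonconvex optimization." *Mathematics of Operations Research*, 1, 225–245.

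Bárány, I., Matoušek, J. (2005) "The randomized integer convex hull." *Discrete & Computational Geometry*, 33, 3–25.

Bi, Y., Tang, A. (2020) "Duality gap estimation via a refined Shapley–Folkman lemma." *SIAM Journal on Optimization*, 30, 1094–1118.

Borst, S., Dadush, D., Mikulincer, D. (2023) "Integrality gaps for random integer programs via discrepancy." arXiv:2203.11863.

Cassels, J.W.S. (1957) *An Introduction to Diophantine Approximation*. Cambridge: Cambridge University Press.

da Cunha, A., d'Amore, F., Giroire, F., Lesfari, H., Natale, E., Viennot, L. (2022) "Revisiting the random subset sum problem." arXiv:2204.13929.

Dey, S.S., Xu, J. (2026) "Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley-Folkman perspective." arXiv:2601.19003.

Drusvyatskiy, D., Lewis, A.S. (2011) "Generic nondegeneracy in convex optimization." *Proceedings of the American Mathematical Society*, 139, 2519–2527.

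Dyer, M.E., Frieze, A.M. (1989) "Probabilistic analysis of the multidimensional knapsack problem." *Mathematics of Operations Research*, 14, 162–176.

Florian, M., Morosan, C.D. (2014) "A network model for capped distance-based tolls." Report CIRRELT-2014-02, Montréal.

Gabriel, S.A., Bernstein, D. (1997) "The traffic equilibrium problem with nonadditive path costs." *Transportation Science*, 31, 337–348.

Haynes, A., Marklof, J. (2017) "Higher dimensional Steinhaus and Slater problems via homogeneous dynamics." arXiv:1707.04094.

Hoffman, A.J. (1952) "On approximate solutions of systems of linear inequalities." *Journal of Research of the National Bureau of Standards*, 49, 263–265.

Lawphongpanich, S., Yin, Y. (2012) *Nonlinear Road Pricing for Congestion and the Environment*. Final Report, Project 2010-16, Center for Multimodal Solutions for Congestion Mitigation, University of Florida.

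Lueker, G.S. (1998) "Exponentially small bounds on the expected optimum of the partition and subset sum problems." *Random Structures & Algorithms*, 12, 51–62.

Maruyama, T., Sumalee, A. (2007) "Efficiency and equity comparison of cordon- and area-based road pricing schemes using a trip-chain equilibrium model." *Transportation Research Part A*, 41, 655–671.

Starr, R.M. (1969) "Quasi-equilibria in markets with non-convex preferences." *Econometrica*, 37, 25–38.

Udell, M., Boyd, S. (2016) "Bounding duality gap for separable problems with linear constraints." *Computational Optimization and Applications*, 64, 355–378.
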